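# The Value of Feedback in Decentralized Quickest Change Detection With Full Local Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bayesian decentralized change detection is considered for sensors that remember their observations and send one bit per time step. The change time is geometric. Given the change time, the observations are independent across time and sensors, with known but otherwise arbitrary distributions. Let $n$ bound the number of sensors, the mean change time, and the reciprocal of the delay cost. A policy without feedback is constructed whose Bayes risk exceeds the centralized optimum by the cost of only $O(\log\log n)$ samples of delay. Two examples, each with polynomially many sensors in $n$, show that this cannot be improved. In the first, every policy loses $\Omega(\log\log n)$ samples, even with full feedback. In the second, feedback brings the loss down to at most three samples, while every policy without feedback loses $\Omega(\log\log n)$. Thus the worst case cost of one-bit communication and the worst case value of feedback are both $\Theta(\log\log n)$ samples.

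**Index Terms**—Bayes problem, distributed detection, feedback, information structures, quickest change.

## I. INTRODUCTION

When the data relevant to a disruption are collected at a single location, the Bayes optimal detector stops as soon as the posterior probability of the change reaches a threshold [2]. In a sensor network this posterior is not available, since each sensor can report only a few bits about what it has seen.

Veeravalli [1] solved the decentralized problem under a *quasi-classical* information structure, in which all past messages are fed back to the sensors but the sensors forget their past observations. In his numerical examples, feedback brought almost no improvement. The restriction on memory was made for tractability, and two questions arise when it is lifted. How close can one-bit sensors come to the centralized optimum? Does feedback remain useless?

Asymptotic answers are known for fixed distributions. With restricted memory, the delay at small false alarm rates generally exceeds the centralized delay by a constant factor [3], [4]. With full memory and no feedback, Mei [3] removed this factor. Under a second moment condition, his excess delay is $O(\sqrt{\log t})$, where $t$ is the mean time to a false alarm.

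The closest work to ours is that of Fellouris and Moustakides [5]. Under Lorden's criterion, they obtain a bounded excess for processes with continuous paths. In discrete time, their bound contains a multiple of $\log t$ that vanishes as the alphabet grows, and a term that grows with the number of sensors. Its constants depend on the distributions.

For tests with a fixed sample size, one-bit quantization can increase the sample complexity by a logarithmic factor [6], [7]. In that setting, sequential feedback gains at most a constant factor [8] and does not improve the Neyman–Pearson error exponent [9].

In this correspondence, we compare decentralized policies with the *exact* centralized Bayes risk, uniformly over all distributions. No moment or nonlattice condition is imposed, and the false alarm probability need not be small. Both questions turn out to have the same worst case answer, namely $\Theta(\log\log n)$ samples.

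The problem and the main result are stated in Section II. Section III develops the facts we need about the centralized solution. The policy without feedback is constructed in Section IV, and the two examples are given in Section V.

## II. PROBLEM FORMULATION

1) The change time satisfies $\mathrm P\{\Gamma=k\}=\rho(1-\rho)^{k-1}$ for $k\ge1$, where $0<\rho<1$. This is the prior used in the examples of [1].

2) Sensor $\ell\in\{1,\dots,N\}$ observes $X_{\ell,k}$ at time $k$. Given $\Gamma$, all observations are independent. The density of $X_{\ell,k}$ is $f_0^{(\ell)}$ for $k<\Gamma$ and $f_1^{(\ell)}$ for $k\ge\Gamma$.

3) At time $k$, each sensor sends one bit. *Without feedback*, this bit is a function of $X_{\ell,1},\dots,X_{\ell,k}$. *With feedback*, it may also depend on all bits sent before time $k$.

4) The fusion center chooses a stopping time $\tau$ based on the bits received. For a delay cost $c>0$, the risk is
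$$R=P_{\rm FA}+cE_{\rm DD}=\mathrm P\{\tau<\Gamma\}+c\,\mathrm E(\tau-\Gamma)^+ .$$

5) Randomization independent of $\Gamma$ and the observations is allowed. By conditioning on it, we see that it does not lower the infimum of $R$.

Let $R_{\rm cen}\le R_{\rm fb}\le R_{\rm nf}$ be the infima of $R$ over centralized policies, policies with feedback, and policies without feedback. A difference of risks divided by $c$ is measured in samples. Let $\mathcal P_n$ be the set of all problems with $\max\{N,1/\rho,1/c\}\le n$.

**Theorem 1:** There are absolute constants $C_1,C_2>0$ such that, for all large $n$, each of
$$\sup_{\mathcal P_n}\frac{R_{\rm nf}-R_{\rm cen}}c,\qquad \sup_{\mathcal P_n}\frac{R_{\rm fb}-R_{\rm cen}}c,\qquad \sup_{\mathcal P_n}\frac{R_{\rm nf}-R_{\rm fb}}c$$
lies between $C_1\ln\ln n$ and $C_2\ln\ln n$.

Theorem 1 follows from Theorems 2–4 below. Its upper bound carries over to the variational formulation with no slack in the false alarm constraint. Let $D_{\rm cen}(\alpha)$ and $D_{\rm nf}(\alpha)$ be the infima of $E_{\rm DD}$ subject to $P_{\rm FA}\le\alpha$, with a shared random choice among policies allowed.

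**Corollary 1:** There is an absolute constant $C$ such that, for all distributions and all $\alpha\in(0,1)$,
$$D_{\rm nf}(\alpha)\le D_{\rm cen}(\alpha)+C\ln\ln\frac{16N}{\rho\alpha}.$$

*Proof:* The function $D_{\rm nf}$ is convex and nonincreasing, and it vanishes at $1$. We may assume $D_{\rm nf}(\alpha)>0$, so that it has a subgradient $-1/c<0$ at $\alpha$. For this $c$,
$$R_{\rm nf}\ge\alpha+cD_{\rm nf}(\alpha),\qquad R_{\rm cen}\le\alpha+cD_{\rm cen}(\alpha).$$
Stopping at time $\lceil\rho^{-1}\ln(2/\alpha)\rceil$ shows that $1/c\le(2/\alpha)D_{\rm nf}(\alpha/2)\le4/(\rho\alpha^2)$. Now apply Theorem 1. □

## III. THE CENTRALIZED SOLUTION

Consider a centralized problem with observation laws $P_0$ and $P_1$. Let $p_k$ be the posterior probability of $\{\Gamma\le k\}$. The cost-to-go $J$ satisfies [2], [1, Sec. III]
$$J(p)=\min\{1-p,\ cp+K(\tilde p)\},\qquad \tilde p=p+(1-p)\rho .$$
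Here $K(p)=\mathrm EJ(p^\circ)$, where $p^\circ$ is the posterior after one observation in a test of $P_1$ against $P_0$ with prior $p$. Both $J$ and $K$ are concave. The set on which $J(p)=1-p$ is an interval $[a,1]$ with $0<a<1$, and $\tau^*=\inf\{k:p_k\ge a\}$ is optimal. We put $A=a/(1-a)$.

Define the penalties for stopping and for continuing by
$$S(p)=1-p-J(p),\qquad g(p)=cp+K(\tilde p)-J(p).$$
The function $S$ is convex, nonincreasing, and zero on $[a,1]$. Also, $0\le g(p)\le c\,\mathbb I_{\{p\ge a\}}$.

Any stopping time of finite mean, decentralized or not, has risk $\mathrm E[1-p_\tau+c\sum_{k<\tau}p_k]$. Telescoping $J(p_k)$ gives
$$R=J(0)+\mathrm E\sum_{k<\tau}g(p_k)+\mathrm ES(p_\tau).\tag{1}$$

**Lemma 1:** In a test of $P_1$ against $P_0$ with prior $p$, let $p^\circ$ be the posterior given any randomized function of $j$ observations. Then $\mathrm ES(p^\circ)\le S(p)+jcp$.

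*Proof:* Since $K(\rho)\le1-\rho$, we have $K(\rho)=J(0)=K(0)$. By concavity, the chord of $K$ over $[p,\tilde p]$ then has nonpositive slope. Hence $J(p)\le cp+K(p)$, which is the claim for one observation. The general case follows by iteration and Jensen's inequality. □

Let $H(y)=(1+y)S(1/(1+y))$. This function is convex, nondecreasing, and zero on $[0,1/A]$. Suppose that the randomized function in Lemma 1 has equivalent laws $Q_0,Q_1$, with likelihood ratio $\Lambda=dQ_1/dQ_0$ and total variation distance $\kappa$. Then
$$\mathrm E_{Q_1}H(y/\Lambda)\le H(y)+jc,\qquad H\big((1+\kappa)/A\big)\le jc.\tag{2}$$
The first inequality is Lemma 1 divided by $p=1/(1+y)$. For the second, take $y=1/A$ and apply Jensen's inequality to $\max\{1/\Lambda,1\}$, whose mean is $1+\kappa$. Thus, stopping when the odds are short of the threshold by a factor $1+\kappa$ costs at most $j$ samples.

## IV. A POLICY WITHOUT FEEDBACK

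Put
$$B=\lceil(\ln n)^2\rceil,\qquad m=\lceil23\log_2B\rceil,\qquad\gamma=mc,\qquad T=n^2 .$$

**Theorem 2:** For all large $n$ and every problem in $\mathcal P_n$, $R_{\rm nf}\le R_{\rm cen}+11mc$.

Throughout this section, $n$ is large and $o(\cdot)$ is uniform over $\mathcal P_n$.

The sensors work in blocks of $m$ samples. Small log-likelihood ratios are tracked to within the tolerance (2). Large ones cannot be described that accurately in $m$ bits, so their approximate quantiles are sent first and their exact values later.

### A. Preliminary Reductions

*1) Finite Alphabets:* Each sensor replaces its observation by the index of the bin containing $f_1/(f_0+f_1)$, among $n^6$ equal bins of $[0,1]$. With probability $n^{-6}$ it uses a uniformly random index instead. Every index then has probability at least $n^{-12}$ under both laws.

Drawing from $f_0+f_1$ conditioned on the indexed bin recreates either original law to within $2n^{-6}$ in total variation. Apply $\min\{\tau^*,T\}$ to the recreated data. The truncation costs at most $e^{-n}$, and the change of law costs at most $2NTn^{-6}\cdot cT$. Hence the reduction increases $R_{\rm cen}$ by at most $2c$.

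Each value of a sensor's block now has probability at least $n^{-12m}\ge e^{-B}$ under both laws. Let $Y_{\ell,k}$ be the log-likelihood ratio of block $k$ at sensor $\ell$, for all post-change against all pre-change samples. It takes at most $e^B$ values and satisfies $|Y_{\ell,k}|\le B$. Put $Y_k=\sum_\ell Y_{\ell,k}$.

*2) Bounded Total Information:* Let $\beta_\ell\ge e^{-B}$ be the Bhattacharyya coefficient of the two block laws at sensor $\ell$. If $\prod_\ell\beta_\ell<e^{-B}$, keep only the shortest initial list of sensors whose product is below $e^{-B}$. For this list, stopping after the first block with $Y_k\ge0$ gives $P_{\rm FA}\le e^{-B}/\rho$ and $E_{\rm DD}\le3m$. At a further cost of at most $4\gamma$ in $R_{\rm cen}$, we may therefore assume that
$$\prod_\ell\beta_\ell\ge e^{-2B}.\tag{3}$$

It remains to come within $6\gamma+o(\gamma)$ of $R_{\rm cen}$ in the reduced problem. Let $P_0,P_1$ now be the two laws of a block of the whole network, and let $\kappa$ be their total variation distance. We assume $\kappa>0$, since otherwise a fixed stopping time is optimal. The following lemma is proved in the Appendix.

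**Lemma 2:** Under both $P_0$ and $P_1$, the variable $V_k=\sum_\ell\min\{Y_{\ell,k}^2/\kappa^2,1\}$ has mean at most $CB$, where $C$ is absolute.

### B. The Sensor Messages

Put $s=\kappa B^5$, $\eta=B^{-10}$, and $W=2B^3$. Call $Y_{\ell,k}$ *small* if $|Y_{\ell,k}|\le s$, and *large* otherwise. The large values form a positive class and a negative class. The message for block $k$ is sent during block $k+1$ and has three parts.

*1) Small Values:* We use unbiased random rounding and carry the error forward, as in sigma–delta modulation [10]. The grid consists of $0$ and the points $\pm(\eta s/\sqrt N)(1+\eta)^j$, $j\ge0$, up to the first magnitude exceeding $2s$. It has at most $B^{11}$ points.

Starting from $e_{\ell,0}=0$, the sensor forms
$$u_{\ell,k}=e_{\ell,k-1}+Y_{\ell,k}\mathbb I_{\{|Y_{\ell,k}|\le s\}}.$$
It rounds $u_{\ell,k}$ to one of the two adjacent grid points, independently and without bias. It sends the result $z_{\ell,k}$ and keeps $e_{\ell,k}=u_{\ell,k}-z_{\ell,k}$. The grid interval used has length
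$$\Delta_{\ell,k}\le\eta s/\sqrt N+\eta|u_{\ell,k}|.\tag{4}$$
By induction $|u_{\ell,k}|\le2s$, so the grid never overflows.

*2) Quantiles of Large Values:* Quantile thresholds are also used for overshoots in [5]. Here they are spaced geometrically. Fix a sensor and a class. At each possible value $y$ in the class, let
$$t_i(y)=P_i\{Y_{\ell,k}\ge y\mid\text{class}\}\in[e^{-B},1],\qquad i=0,1.$$
Group the values according to the two integers $\lfloor\ln t_i(y)/\ln(1+\eta)\rfloor$. Both are monotone in $y$, so there are at most $5B^{11}$ groups. Mark the largest value of each group and the smallest value of the class.

Let $[y]$ be the largest marked value not exceeding $y$, and put $[y]=y$ for small $y$. The map $y\mapsto[y]$ is nondecreasing. Comparing $y$ with the largest value of its group gives
$$P_i\{Y_{\ell,k}\ge y\mid\text{class}\}\le(1+\eta)P_i\{[Y_{\ell,k}]\ge y\mid\text{class}\}.\tag{5}$$
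The sensor sends $[Y_{\ell,k}]$ if $Y_{\ell,k}$ is large, and a blank otherwise.

*3) Exact Large Values:* Blocks are grouped into frames of $B^3$ blocks. If a sensor has fewer than $B$ large values in a frame, it sends their positions and exact values during the next frame, one bit per block. This takes $O(B^2)$ of the $B^3$ bits available. Otherwise it sends zeros.

Together the three parts take at most $B^{23}\le2^m$ values, so one bit per time step suffices.

### C. The Fusion Center Policy

Define
$$\psi_k=\sum_{\theta=1}^{k-1}\bar\rho(1-\bar\rho)^{\theta-k}e^{Y_{\theta+1}+\cdots+Y_k},\qquad\bar\rho=1-(1-\rho)^m.$$
Let $\underline\psi_k\le\psi_k$ be obtained by replacing $Y_{\ell,i}$ with $[Y_{\ell,i}]$ for all $i>k-W$. Let $\hat\psi_k$ be obtained by further replacing the small part $Y_{\ell,i}\mathbb I_{\{|Y_{\ell,i}|\le s\}}$ with $z_{\ell,i}$, for all $i\le k$. Put
$$\hat\sigma=T\wedge\inf\{k:\hat\psi_k\ge Ae^{-\kappa/4}\},\qquad \underline\sigma=T\wedge\inf\{k:\underline\psi_k\ge A\}.$$
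The fusion center stops at time $m(\hat\sigma+1)$. If an exact large value has not been sent, it uses the quantized value in computing $\hat\psi_k$.

**Lemma 3:** Outside an event of probability $3n^3e^{-B}$, we have $\hat\sigma\le\underline\sigma$, and either $\hat\sigma=T$ or $\psi_{\hat\sigma}\ge A/(1+\kappa)$.

*Proof:* Condition on $\Gamma$. The $Y_{\ell,k}$ are then independent, and each lies stochastically between its laws under $P_0$ and $P_1$. The tail of $|Y_{\ell,k}|$ is therefore at most the sum of its tails under these two laws. Lemma 2 and the bound $\mathrm Ee^{V_k}\le e^{2\mathrm EV_k}$ give
$$\mathrm P\{V_k>B^2\}\le e^{-B}.\tag{6}$$

Since $|y|\le(B+2)\tanh(|y|/2)$ for $|y|\le B$, we have $(\mathrm E_0+\mathrm E_1)|Y_{\ell,k}|\le2(B+2)\kappa$. So a given value is large with probability at most $3B^{-4}$. A given sensor has $B$ or more large values in a given frame with probability at most $(3/B)^B\le e^{-B}$.

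Suppose that $V_k\le B^2$ for all $k\le T$. The small values in each block then have Euclidean norm at most $sB$. By (4) and induction on $k$, the vector $(\Delta_{\ell,k})_\ell$ has norm at most $2\eta sB$. Given the data and the earlier roundings, Hoeffding's inequality yields
$$\mathrm P\Big\{\Big|\sum_\ell e_{\ell,k}\Big|>\kappa/8\Big\}\le2e^{-B^8/128}\le e^{-B}.$$

Exclude these three kinds of events up to block $T$. Every large value that is at least $W$ blocks old has then been received exactly. The rounding errors in blocks $\theta+1,\dots,k$ telescope to $\sum_\ell(e_{\ell,k}-e_{\ell,\theta})$. Hence
$$e^{-\kappa/4}\underline\psi_k\le\hat\psi_k\le e^{\kappa/4}\underline\psi_k .$$
Both claims follow, because $e^{\kappa/2}\le1+\kappa$. □

### D. Proof of Theorem 2

The index $\Theta=\lceil\Gamma/m\rceil$ is geometric with parameter $\bar\rho$. For a stopping time $\sigma$ counted in blocks, let
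$$\bar R(\sigma)=\mathrm P\{\sigma<\Theta\}+\gamma\,\mathrm E(\sigma-\Theta)^+ .$$
The risk of our policy is at most $\bar R(\hat\sigma)+2\gamma$. Also, $\bar R(\lceil\tau^*/m\rceil)\le R_{\rm cen}+\gamma$.

The quantities $J,K,S,g,H$, and the threshold $A$ used above, are those of Section III for the *aligned* problem. This problem has laws $P_0,P_1$, prior parameter $\bar\rho$, and delay cost $\gamma$.

*1) Comparison With the Aligned Problem:* In the actual problem, block $\Theta$ has a law $Q$ that does not depend on $\Theta$. It is obtained from $P_1$ by overwriting a random initial segment with pre-change samples, an operation that leaves $P_0$ unchanged.

Let $\mathcal F_k$ be generated by the first $k$ blocks and their rounding variables, and let $p_k=\mathrm P\{\Theta\le k\mid\mathcal F_k\}$. As in (1),
$$\bar R(\sigma)=J(0)+\mathrm E\sum_{k<\sigma}g_k+\mathrm ES(p_\sigma),\tag{7}$$
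where $g_k=\gamma p_k+\mathrm E[J(p_{k+1})\mid\mathcal F_k]-J(p_k)\le1+\gamma$.

Given $\mathcal F_k$, the next block has law $P_0$ if $\Theta>k+1$, and a mixture of $P_1$ and $Q$ otherwise. It is thus a randomized function of an observation from $P_0$ or $P_1$. By concavity, $\mathrm E[J(p_{k+1})\mid\mathcal F_k]\ge K(\tilde p_k)$, and so $g_k\ge0$. In particular,
$$J(0)\le R_{\rm cen}+\gamma.\tag{8}$$
Applying (7) to both $\hat\sigma$ and $\underline\sigma$, and using Lemma 3, we also get
$$\bar R(\hat\sigma)\le\bar R(\underline\sigma)+\mathrm ES(p_{\hat\sigma})+o(\gamma).\tag{9}$$

*2) The Cost of Stopping Early:* Let $\Lambda_\theta$ be $dQ/dP_0$ evaluated at block $\theta$. The posterior odds are
$$\varphi_k=\sum_{\theta\le k}\bar\rho(1-\bar\rho)^{\theta-1-k}\Lambda_\theta\,e^{Y_{\theta+1}+\cdots+Y_k}.$$
Comparing terms gives $\psi_k/\varphi_k\le\mathrm E[1/\Lambda_\Theta\mid\mathcal F_k,\Theta\le k]$.

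Put $y_0=(1+\kappa)/A$. Whenever $\psi_k\ge1/y_0$, Jensen's inequality gives
$$S(p_k)=p_kH(1/\varphi_k)\le p_kH(y_0\psi_k/\varphi_k)\le\mathrm E\big[\mathbb I_{\{\Theta\le k\}}H(y_0/\Lambda_\Theta)\mid\mathcal F_k\big].$$
The event $\{\hat\sigma=T\}$ contributes at most $\mathrm P\{\Theta>T\}=o(\gamma)$ to $\mathrm ES(p_{\hat\sigma})$. Summing over the other values of $\hat\sigma$, and using Lemma 3 and (2), we obtain
$$\mathrm ES(p_{\hat\sigma})\le\mathrm EH(y_0/\Lambda_\Theta)+o(\gamma)\le H(y_0)+\gamma+o(\gamma)\le2\gamma+o(\gamma).\tag{10}$$

*3) The Cost of Stopping Late:* The statistic $\underline\psi_k$ is nondecreasing in every $Y_{\ell,i}$. Replacing the law of block $\Theta$ by $P_0$ therefore leaves the false alarm probability of $\underline\sigma$ unchanged and can only increase its delay. We make this replacement for the rest of the proof.

Blocks $2,3,\dots$ now form the aligned problem with change time $\Theta$, and $\psi_k$ is its posterior odds at time $k-1$. Applying (1) to $\underline\sigma-1$ gives
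$$\bar R(\underline\sigma)\le J(0)+\gamma+\gamma\sum_{k<T}\mathrm P\{k<\underline\sigma,\ \psi_k\ge A\}+\mathrm P\{\Theta\ge T\}.$$

Fix $k$. Condition on $\Theta$, on the blocks up to $k-W$, and on the small values and the positions and classes of the large values in blocks $k-W+1,\dots,k$. The large values in this window remain independent. By (6), which still holds, there are at most $WB^2$ of them except with probability $We^{-B}$.

Replace these large values one at a time by their quantized versions. By (5) and monotonicity, each replacement divides the conditional probability that the statistic reaches $A$ by at most $1+\eta$. Since $(1+\eta)^{WB^2}\le1+4B^{-5}$, conditionally we have
$$\mathrm P\{\underline\psi_k<A\le\psi_k\}\le4B^{-5}\,\mathrm P\{\underline\psi_k\ge A\}.$$
The conditioning determines the event $\{\underline\sigma>k-W\}$. Therefore
$$\mathrm P\{k<\underline\sigma,\ \psi_k\ge A\}\le4B^{-5}\,\mathrm P\{k-W<\underline\sigma\le k\}+We^{-B}.$$
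The sum over $k<T$ is at most $4WB^{-5}+TWe^{-B}=o(1)$. Hence $\bar R(\underline\sigma)\le J(0)+\gamma+o(\gamma)$.

Combining this with (8)–(10), the risk of our policy is at most $R_{\rm cen}+6\gamma+o(\gamma)$ in the reduced problem. The reductions add at most $4\gamma+2c$. □

## V. EXAMPLES

Both examples are indexed by an integer $M\to\infty$ and belong to $\mathcal P_n$ with $\ln n=O(M)$. We put
$$q=\lfloor\tfrac14\log_2M\rfloor .$$
Choosing $M$ as large as $n$ permits makes $q$ of order $\ln\ln n$.

### A. A Loss That Feedback Cannot Remove

*Example 1:* Let $h=2^{-4M-1}$, $N=\lceil1/(h\sqrt M)\rceil$, and $\rho=c=1/M$. With $s_j=2^{-M-j}$, every sensor has
$$f_0(\pm j)=\frac h{2s_j^2},\qquad f_1(\pm j)=(1\pm s_j)f_0(\pm j),\qquad1\le j\le M.$$
The remaining mass is placed on the symbol $0$. The idea of spreading the information evenly over many scales comes from [6], [7].

**Theorem 3:** In Example 1, $R_{\rm cen}=o(c)$, while $R_{\rm fb}\ge qc/2$ for large $M$.

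*Proof:* One network observation has Bhattacharyya coefficient $\beta\le(1-hM/8)^N\le e^{-\sqrt M/8}$. Stopping at the first observation whose likelihood ratio is at least one has risk at most $\beta/\rho+c\beta/(1-\beta)=o(c)$.

Let $F$ be a set of $q$-tuples of observations at one sensor, with probabilities $\alpha_0$ and $\alpha_1$ under the two laws. The likelihood ratio of a tuple is $\prod_i(1+\xi_i)$ with $\xi_i\in\{0,\pm s_1,\dots,\pm s_M\}$. It differs from one by at most $2\sum_i|\xi_i|$. Hence
$$|\alpha_1-\alpha_0|\le2q\sum_j\min\{h/s_j,\ s_j\alpha_0\}\le8q\sqrt{h\alpha_0}.$$
A partition of the tuples into at most $2^q$ sets thus has $\chi^2$ divergence at most $64q^22^qh$. The same bound holds for its Kullback–Leibler (KL) divergence.

Fix a deterministic policy with feedback, a time $\theta$, and the data before $\theta$. The data producing a given transcript at times $\theta,\dots,\theta+q-1$ form a product set $\prod_\ell F_\ell$. This is the rectangle property of communication protocols [11]. The log-likelihood ratio of the transcript is therefore the sum of those of the sets $F_\ell$.

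Given the data of the other sensors, the transcript is determined by the $q$ bits of sensor $\ell$. So $F_\ell$ is the cell containing that sensor's data in a partition with at most $2^q$ cells. The KL divergence between the transcript laws under $\Gamma=\theta$ and $\Gamma=\infty$ is thus at most
$$64q^22^qhN\le128q^2M^{-1/4}\to0 .$$
By Pinsker's inequality, uniformly in $\theta$,
$$\mathrm P\{\tau<\theta+q\mid\Gamma=\theta\}\le\mathrm P\{\tau<\theta+q\mid\Gamma=\infty\}+o(1).$$
Averaging over $\theta$ gives $\mathrm P\{\tau<\Gamma+q\}\le(1-\rho)^{-q}P_{\rm FA}+o(1)$. Hence either $P_{\rm FA}\ge1/8\ge qc/2$ or $E_{\rm DD}\ge q/2$. □

### B. A Loss That Only Feedback Can Remove

In the next example, the centralized statistic often crosses its threshold by a jump at a single sensor. The jump size that matters depends on the current distance to the threshold, which the sensor cannot know without feedback.

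*Example 2:* Fix a small absolute constant $\delta>0$. Let $\epsilon=10^{-8M}$, $\rho=c=\delta\epsilon^2$, and
$$s_j=10^{j-2M},\qquad r_j=\frac{\delta\epsilon^2}{Ms_j^2}\quad(1\le j\le M),\qquad r=\sum_jr_j\le\epsilon^{3/2}.$$
There are three kinds of sensors.

- Sensor 1 observes $\pm1$, with $f_1(\pm1)=f_0(\mp1)=1/(1+e^{\mp\epsilon})$. Its log-likelihood ratio is $\pm\epsilon$.
- Sensor 2 observes a *reset* with probability $\delta\epsilon^2$ before the change, and never after it. Otherwise it observes $0$.
- Each of $N'=\epsilon^{-13}$ further sensors observes $0$ or a *jump* $\pm j$, with $f_1(\pm j)=f_0(\mp j)=(r_j/N')/(1+e^{\mp s_j})$. A jump has log-likelihood ratio $\pm s_j$.

**Theorem 4:** For $\delta$ small enough and $M$ large, Example 2 satisfies
$$R_{\rm fb}\le R_{\rm cen}+3c,\qquad R_{\rm nf}\ge R_{\rm cen}+10^{-6}\delta qc .$$

Let $x_k$ be the centralized posterior log-odds and let $b=\ln A$. We regard $S$ and $g$ as functions of $x$. A reset returns the posterior to zero and restarts the problem. In any other step, $x_k$ changes by the log-likelihood ratios of sensor 1 and of the jumps, plus a nonnegative drift. This drift is at most $\epsilon^2$ when $x_{k-1}\ge0$.

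Put
$$w=4M\epsilon,\qquad d_k=b-w-x_k,\qquad\zeta=\inf\{k:d_k\le0\},\qquad I_j=[0.2s_j,\,0.5s_j].$$
Note that $\mathrm E\zeta\le\mathrm E\tau^*\le1/\rho+1/c=O(\epsilon^{-2})$. Let $\mu_t(j)$ be the probability that $t<\zeta$, that $d_t\in I_j$, and that a reset has occurred by time $t$. The next two lemmas hold for small $\delta$ and large $M$, and are proved in the Appendix.

**Lemma 4:** We have $a\ge0.99$. Furthermore, $g(x)\ge c/2$ for $x\ge b+w$, and $S(x)\ge cM/4$ for $x\le b-w$.

**Lemma 5:** For all $t$ and $j$, $r_j\mu_t(j)\le\epsilon^2/M$. Furthermore, $\sum_{t,j}r_j\mu_t(j)\ge4\cdot10^{-5}\delta$.

*Proof of Theorem 4:*

*1) Without Feedback:* It suffices to consider a deterministic policy with $R\le R_{\rm cen}+qc$. By (1) and Lemma 4,
$$\mathrm P\{x_\tau\le b-w\}\le4q/M.\tag{11}$$

Let $E_{t,\ell,j}$ be the event that all of the following hold:

- the event defining $\mu_{t-1}(j)$ occurs;
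- sensor $\ell$ observes $+j$ at time $t$;
- there is no other jump and no reset at times $t,\dots,t+q-1$.

On this event, $\zeta=t$ and $x_t,\dots,x_{t+q-1}\ge b+w$. These events are disjoint. The probability of $E_{t,\ell,j}$ lies between $r_j\mu_{t-1}(j)/(3N')$ and $r_j\mu_{t-1}(j)/N'$.

Consider the word that sensor $\ell$ sends at times $t,\dots,t+q-1$ when its only nonzero observation is $+j$ at time $t$. Call $j$ *minimal* for $(t,\ell)$ if no $i<j$ produces the same word. At most $2^q$ indices are minimal.

Put $T_1=\sqrt M\epsilon^{-2}$, and remove three cases from the union of the $E_{t,\ell,j}$.

- The case $t>T_1$ has probability at most $\mathrm E\zeta/T_1=o(1)$.
- The case that $t\le T_1$ and sensor $\ell$ jumped before $t$ has probability at most $(T_1r)^2/N'=o(1)$.
- The case that $t\le T_1$ and $j$ is minimal has probability at most $T_12^q\epsilon^2/M\le M^{-1/4}$, by Lemma 5.

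By Lemma 5, the remaining event $E$ has probability at least $10^{-5}\delta$.

Take an outcome in $E$ with $\zeta\le\tau<\zeta+q$, and consider its observations up to time $\tau$. Replace the jump $+j$ by $+i$, where $i<j$ is the least index producing the same word. Since there is no feedback, no message changes, and the policy stops at the same time. For the modified sequence,
$$x_\tau\le b-w-0.2s_j+0.1s_j+2q\epsilon\le b-w .$$

The modified sequence is at least as probable as the original, because $r_i\ge100r_j$. The modification is also one-to-one: $(t,\ell)$ locates the last jump, and $j$ is determined by $d_{t-1}\in I_j$. Hence (11) gives $\mathrm P(E,\ \zeta\le\tau<\zeta+q)\le4q/M$.

By (11) we also have $\mathrm P\{\tau<\zeta\}\le4q/M$. So with probability at least $10^{-5}\delta-8q/M$, the event $E$ occurs and $\tau\ge\zeta+q$. In that case Lemma 4 gives $\sum_{k<\tau}g(x_k)\ge qc/2$. The lower bound now follows from (1).

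*2) With Feedback:* Sensors 1 and 2 send their observations. Let $v=\lceil\log_2(2M)\rceil$. A jump sensor sends $0$ until its first jump, at time $t$ say, when it sends $1$. It describes the jump with $v$ bits at times $t+2,t+4,\dots,t+2v$. We call it *busy* at times $t,\dots,t+2v-1$.

Later jumps at the same sensor are ignored, and the policy stops by time $T_2=\epsilon^{-5}$. These two provisions cost at most
$$(1+cT_2)(T_2r)^2/N'+\mathrm P\{\Gamma>T_2\}=o(c).$$
So suppose that no sensor jumps twice.

At each time $k\in\{t+1,t+3,\dots,t+2v-1\}$, the sensor checks whether it was the only busy sensor at time $k-1$. If so, feedback has given it all observations up to $k-1$, and it reports whether $\tau^*\le k-1$. Otherwise it sends $0$. The fusion center stops on a positive report. It also stops at any time $k$ when no sensor is busy and $\tau^*\le k$, which it can then verify itself. It therefore never stops before $\min\{\tau^*,T_2\}$.

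We have $\tau\le\tau^*+2$ unless two jumps occur in $[\tau^*-2v,\tau^*+2]$. This exception has probability at most
$$\mathrm P\{\tau^*>M\epsilon^{-2}\}+O(M\epsilon^{-2}vr^2)=O(1/M).$$
In the exceptional case, the policy stops once $2v$ consecutive steps without jumps have followed time $\tau^*+2$. The conditional mean of this wait is at most $4v$. The added delay is thus at most $2+O(v/M)$, which proves the upper bound. □

## VI. CONCLUSION

For conditionally independent sensors with full local memory, one bit per time step achieves the centralized Bayes risk to within $\Theta(\log\log n)$ samples in the worst case. This gives a quantitative counterpart, for sensors with memory, of the numerical observation in [1]. Feedback never saves more than $O(\log\log n)$ samples, and it sometimes saves that many.

Our constants are large, and we have not tried to optimize them. Both examples use a growing number of sensors. We have not determined the worst case order for fixed $N$ as $c\to0$.

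## APPENDIX

*Proof of Lemma 2:* We drop the block index. Suppose first that $\kappa\ge1/96$. We have
$$2(1-\beta_\ell)=(\mathrm E_0+\mathrm E_1)\Big[1-\frac1{\cosh(Y_\ell/2)}\Big]\ge\tfrac1{10}(\mathrm E_0+\mathrm E_1)\min\{Y_\ell^2,1\}.$$
By (3), $\sum_\ell(1-\beta_\ell)\le2B$, and the claim follows.

Now let $\kappa<1/96$. Under $P_0$, the sequence $Z_j=e^{Y_1+\cdots+Y_j}$ is a martingale with $Z_0=1$ and $\mathrm E_0|Z_N-1|=2\kappa$. By Doob's inequality, $\min_jZ_j\ge1/2$ with probability at least $3/4$. Burkholder's inequality for martingales [12] states that, for $\lambda>0$,
$$\lambda\,P_0\Big\{\sum_j(Z_j-Z_{j-1})^2>\lambda^2\Big\}\le3\,\mathrm E_0|Z_N-1| .$$
Take $\lambda=24\kappa$. With probability at least $1/2$, we then have $\sum_j(e^{Y_j}-1)^2\le(48\kappa)^2\le1/4$. On this event $|Y_j|\le2|e^{Y_j}-1|$, and so $V\le96^2$.

The summands of $V$ are independent and lie in $[0,1]$. Hence
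$$\tfrac12e^{-96^2}\le\mathrm E_0e^{-V}\le e^{-\mathrm E_0V/2},$$
which bounds $\mathrm E_0V$ by an absolute constant. The argument under $P_1$ is symmetric. □

*Proof of Lemma 4:* Starting from posterior $p$, stopping after $\lceil1/(2\rho)\rceil$ steps costs at most $e^{-1/2}+0.126+0.51p$. Hence $S\ge1/5$ whenever $p\le0.01$.

Suppose that $a<0.99$. Apply Lemma 1 at $p=a$ to $j=\lfloor\delta^{-1/2}\epsilon^{-2}\rfloor$ observations of sensor 1. Their likelihood ratio satisfies
$$P_0\{\Lambda>10^{-4}\}\le100\,\mathrm E_0\sqrt\Lambda\le100e^{-j\epsilon^2/9}\le1/2 .$$
So $p^\circ\le0.01$ with probability at least $0.005$. Lemma 1 then gives $10^{-3}\le jc\le\sqrt\delta$, which is false for small $\delta$.

Next, let $Z$ be a sum of $j\le\epsilon^{-2}$ independent fair signs. Since $\mathrm E|Z|\ge\sqrt{j/3}$, the total variation distance for $j$ observations of sensor 1 is
$$\mathrm E|\sinh(\epsilon Z/2)|/\cosh^j(\epsilon/2)\ge\epsilon\sqrt j/4 .$$
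Taking $j=\lceil64u^2/\epsilon^2\rceil$ in (2) gives
$$S(b-u)\le65cu^2/\epsilon^2,\qquad\epsilon\le u\le1/9 .$$

Call a step *quiet* if it has no jump and no reset. Let $x'$ be the state after one step from $x\ge b-w$, where $p\ge0.98$. A quiet step moves $x$ by at most $2\epsilon$. Separating resets, single jumps, and multiple jumps gives
$$\mathrm E[S(x');\ \text{not quiet}]\le0.02c+\sum_jr_jS(b-2s_j)+r^2\le0.03c.\tag{12}$$
The definitions of $S$ and $g$ also give
$$g(x)=cp-\rho(1-p)+S(x)-\mathrm ES(x').\tag{13}$$
For $x\ge b+w$, a quiet step ends where $S=0$. So (12) and (13) give $g(x)\ge c/2$.

Finally, start at $x_0=b-w/2$. Let $\omega$ be the smaller of $M$ and the time of the first step that is not quiet. Then $\mathrm E\omega\ge M/2$. Before $\omega$, the state lies in $(b-w,b)$, where $g=0$. By (13) and (12),
$$0.96c\,\mathrm E\omega\le\mathrm ES(x_\omega)\le S(b-w)+0.03c\,\mathrm E\omega .$$
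Thus $S(b-w)\ge cM/4$, and the last claim follows because $S$ is nonincreasing. □

*Proof of Lemma 5:* An *excursion* starts from posterior zero and ends at the next reset or at $\zeta$. Let $G(I)$ be the expected number of times before its end at which $d_k\in I$.

Given $\Gamma$, the log-likelihood increments of sensor 1 and of the jump sensors are independent. The increment of sensor 1 and the total jump increment both have mean $O(\epsilon^2)$. Their variances are $(1+o(1))\epsilon^2$ and at most $\delta\epsilon^2$, respectively.

Let $s_1\le u\le10s_M$, and consider $\lceil u^2/\epsilon^2\rceil$ steps starting from $d_k\le u$. By the central limit theorem, sensor 1 contributes at least $2u$ with probability at least $0.02$. By Chebyshev's inequality, the jumps contribute at least $-u$ with probability at least $1/2$. So the excursion ends within these steps with probability at least $0.01$. It follows that
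$$G((0,u])\le200u^2/\epsilon^2.\tag{14}$$

Call a step *bad* if it contains two or more jumps, or a jump $\pm j$ made from $d\le10s_j$. By (14), the expected number of bad steps in an excursion is at most $2\cdot10^4\delta+r^2\mathrm E\zeta\le0.1$. The probability of no reset before $\Gamma$ is $1/(2-\rho)\ge1/2$. Hence, with probability at least $0.4$, an excursion reaches $\zeta$ without a bad step.

A step that is not bad takes $d$ to at least $0.9d-2\epsilon$ when $x\ge0$, and to at least $3$ when $x<0$. Such an excursion therefore visits $[0.3s_j,0.4s_j]$. After the first visit, Kolmogorov's inequality shows that, with probability at least $1/2$, it stays in $I_j$ without a reset for $\lfloor10^{-3}s_j^2/\epsilon^2\rfloor$ further steps. Thus
$$G(I_j)\ge10^{-4}s_j^2/\epsilon^2.\tag{15}$$

Let $u_t\le\delta\epsilon^2$ be the probability that a reset occurs at time $t$ and $t<\zeta$. Since $\mathrm P\{\zeta<\Gamma\}=\mathrm E(1-p_\zeta)\le0.02$, we have
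$$\sum_tu_t\ge1-\frac1{2-\rho}-0.02\ge0.4 .$$
Decomposing $\mu_t(j)$ according to the time of the last reset gives
$$\mu_t(j)\le\delta\epsilon^2G(I_j),\qquad\sum_t\mu_t(j)\ge0.4\,G(I_j).$$
The lemma follows from (14), (15), and the definition of $r_j$. □
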